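# Hypergradient Convergence of Bi-level Descent Aggregation without Strong Convexity at Either Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Descent Aggregation (BDA) solves optimistic bi-level problems by differentiating through an inner iteration that mixes the gradients of both objectives. Its values are known to converge when both objectives are convex in the inner variable. Its stationarity guarantee, however, assumes a strongly convex lower level, which excludes the problems that motivate the method. We remove this assumption for subanalytic objectives with locally Lipschitz Hessians. For aggregation weights $(k+1)^{-a}$ with $0<a\le1/2$, the BDA hypergradients converge to the gradient of the optimistic value function, locally uniformly and at a polynomial rate, outside a fixed lower-dimensional set. No strong convexity, error bound or uniqueness of solutions is assumed at either level. For all $a\le1$ the convergence holds in mean, and it holds for the last iterate under a pointwise error bound. The proof compares the unrolled Jacobians with Lipschitz vector fields obtained from the Fefferman–Shvartsman finiteness principle. Counter-examples show that neither the exceptional set nor subanalyticity can simply be dropped.

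## 1 Introduction

Hyper-parameter tuning and meta-learning choose a variable $x\in\mathbb R^n$ so that the outcome $y\in\mathbb R^m$ of a training problem performs well [3]. Such tasks are instances of Bi-Level Optimization (BLO), with an Upper-Level (UL) objective $F$ and a Lower-Level (LL) objective $f$. When the LL problem has several solutions, the optimistic model takes the best one:

$$
\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x):=\min_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x):=\arg\min_y f(x,y).\tag{1}
$$

We write $\hat{\mathcal S}(x)$ for the set of minimizers of $F(x,\cdot)$ on $\mathcal S(x)$, and $f^*(x)$ for the LL optimal value.

Gradient-based methods estimate the hypergradient $\nabla\varphi$ by implicit differentiation or by unrolling an inner solver. Their classical theory needs the Lower-Level Singleton (LLS) condition, which says that $\mathcal S(x)$ is one point. Liu, Mu, Yuan, Zeng and Zhang [1], [2] introduced BDA to avoid this condition. BDA produces iterates $y_K(x)$ and minimizes $\varphi_K(x):=F(x,y_K(x))$. For objectives convex in $y$, they proved that limit points of global minimizers of $\varphi_K$ solve (1), with an analogous result for local minimizers.

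In practice $\varphi_K$ is minimized by gradient steps, which return approximate stationary points. The corresponding guarantee [1, Proposition 1 and Theorem 7] assumes that $f(x,\cdot)$ is strongly convex, so it brings LLS back. The obstacle is that without strong convexity the recursion for $\partial y_K/\partial x$ has no contraction, and the direct bound on this Jacobian grows linearly in $K$.

This work shows that the BDA hypergradients are nevertheless asymptotically correct. The contributions are as follows.

- For merely convex subanalytic objectives, we upgrade the pointwise convergence $\varphi_K\to\varphi$ to $C^1$ convergence on each piece of a finite partition of $\mathcal X$, for weights $(k+1)^{-a}$ with $a\le1/2$. For all $a\le1$ we obtain convergence in mean, and last-iterate convergence under an error bound (Theorem 1).
- We give a proof recipe that replaces contraction by Lipschitz *transport fields*, and we show that these fields exist for generic $x$ (Proposition 1).
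- We derive stationarity guarantees without LLS (Theorems 2 and 3). The second has no exceptional set and does not need subanalyticity.
- We show that at exceptional points, stationary points of $\varphi_K$ can converge to a point that is not even Clarke stationary for $\varphi$ (Example 1).

## 2 Hypergradients beyond LLS: A Brief Review

General convergence theorems for unrolled derivatives rest on contraction-type conditions. This is so for smooth [4], nonsmooth [5] and time-varying [6] iterations. Arbel and Mairal [7] allow manifolds of LL solutions under a Morse–Bott condition. They differentiate the solution selected by the LL flow, which need not be the optimistic one.

Other methods relax LLS under a different regularity condition. The averaged method of multipliers [8] controls a KKT residual when the UL objective is strongly convex in $y$. Penalty methods [9], [10] reach stationary points of $\varphi$ under an error bound or Polyak–Łojasiewicz (PL) condition for $f+\lambda F$, uniform in small $\lambda$. Masiha et al. [11] assume a PL lower level and a unique optimistic solution, with non-degeneracy for their algorithm. Clarke stationarity is obtained in [12] under a uniform error bound; see also [13]. Uniformly convex lower levels are treated in [14], and local second-order conditions in [15]. For a merely convex lower level, $\varphi$ can be discontinuous [10].

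The closest result without such regularity is Schechtman's [16]. He proves gradient consistency on a dense open set for approximating families that are definable jointly in $x$ and in the approximation parameter. This fits exact regularization paths. It does not cover unrolling, since $\varphi_K$ is a $K$-fold composition and in general belongs to no single definable family.

**Table 1.** Hypergradient and stationarity results. Convexity refers to $y$, and smoothness assumptions are omitted.

| Work | LL objective | UL objective and selection | Conclusion |
|---|---|---|---|
| BDA [1] | strongly convex | convex | $\nabla\varphi_K\to\nabla\varphi$ |
| [8] | convex | strongly convex | KKT residual |
| [9], [10] | uniform PL or error bound for $f+\lambda F$ | may be nonconvex | small $\nabla\varphi$ |
| [11] | PL | unique, non-degenerate selection | small $\nabla\varphi$ |
| Theorem 1 | convex, subanalytic | convex, subanalytic | $\nabla\varphi_K\to\nabla\varphi$ off a lower-dimensional set |
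| Theorem 3 | convex, fixed Hessian kernel | convex, unique selection | $\nabla\varphi_K\to\nabla\varphi$ uniformly |

## 3 Bi-level Descent Aggregation

We study the iteration of [1] without projection, as in the stationarity analysis of that paper. From a fixed $y_0$,

$$
y_{k+1}=y_k-\mu\alpha_ks_u\nabla_yF(x,y_k)-(1-\mu)\beta_ks_l\nabla_yf(x,y_k).\tag{2}
$$

Let $L_F,L_f$ be the smoothness constants in $y$. Throughout, $\mu\in(0,1)$, $s_u\in(0,1/L_F)$, $s_l\in(0,1/L_f)$, and

$$
\alpha_k=(k+1)^{-a},\quad 0<a\le1,\qquad 0<\underline\beta\le\beta_k\le1,\qquad|\beta_k-\beta_{k-1}|\le c_\beta(k+1)^{-2}.\tag{3}
$$

All these weights are allowed in [1, Theorem 7]. Theorems 5 and 6 of [1] use $a=1$.

Put $h_k=(1-\mu)\beta_ks_l$ and $\lambda_k=\mu\alpha_ks_u/h_k$. Define

$$
\Phi_\lambda=f+\lambda F,\qquad G=\nabla_y\Phi_\lambda,\qquad H=\nabla_{yy}\Phi_\lambda,\qquad B=\partial_xG .
$$

A subscript $k$ on these maps denotes evaluation at $z_k=(y_k,\lambda_k)$. With $A_k=h_kH_k$ and $J_k=\partial y_k/\partial x$, Eq. (2) gives

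$$
y_{k+1}=y_k-h_kG_k,\qquad J_{k+1}=(I-A_k)J_k-h_kB_k.\tag{4}
$$

From (3) we have

$$
h_k\asymp1,\quad h_{k+1}-h_k=O(k^{-2}),\quad\lambda_k\asymp k^{-a},\quad\delta_k:=1-\frac{\lambda_{k+1}}{\lambda_k}=\frac ak+O(k^{-2}).\tag{5}
$$

When $x$ is fixed we omit it, and $\nabla F,\nabla f$ denote gradients in $y$. Matrices carry the Frobenius norm.

## 4 A Convergence Analysis Recipe for Hypergradients

**Assumption 1.** $\mathcal X$ is compact and $F,f\in C^2(\mathbb R^n\times\mathbb R^m)$. For $x\in\mathcal X$, the functions $F(x,\cdot)$ and $f(x,\cdot)$ are convex, they are $L_F$- and $L_f$-smooth respectively, and $F(x,\cdot)\ge M_0$. The sets $\hat{\mathcal S}(x)$ are nonempty and lie in a common bounded set.

The last condition follows from the uniform level-boundedness of $f$ assumed in [1]. Unlike that assumption, it allows $\mathcal S(x)$ to be unbounded.

**Assumption 2.** $\mathcal X$, $F$ and $f$ are subanalytic, and $\nabla_{yy}F,\nabla_{yy}f$ are locally Lipschitz.

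Assumption 2 holds for all real-analytic objectives when $\mathcal X$ is a box. This includes models built from squared, logistic and cross-entropy losses with sigmoid weights.

Since $h_k(L_f+\lambda_kL_F)\le1$, Assumption 1 gives $0\preceq A_k\preceq I$. It also gives the standard inequalities for a gradient step [22]: for every $y$,

$$
\begin{aligned}
\Phi_{\lambda_k}(y_{k+1})&\le\Phi_{\lambda_k}(y_k)-\tfrac{h_k}2\|G_k\|^2,\qquad \|G(y_{k+1},\lambda_k)\|\le\|G_k\|,\\
\|y_{k+1}-y\|^2&\le\|y_k-y\|^2-2h_k\big(\Phi_{\lambda_k}(y_{k+1})-\Phi_{\lambda_k}(y)\big).
\end{aligned}\tag{6}
$$

### 4.1 From Objective Convergence to Hypergradient Convergence

The recipe of [1] has two ingredients. The *UL objective convergence property* is the pointwise convergence $\varphi_K\to\varphi$. The *LL objective convergence property* says that $y_K(x)$ is bounded and $f(x,y_K(x))\to f^*(x)$, both uniformly on $\mathcal X$. Together they give the global and local results [1, Theorems 1 and 2]. Our main theorem adds convergence of gradients.

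One part of the theorem uses the following condition, whose constant may depend arbitrarily on $x$.

**(EB)** For every $x\in\mathcal X$ and every bounded $Y\subset\mathbb R^m$ there is $C$ such that $\operatorname{dist}(y,\mathcal S(x))\le C\|\nabla_yf(x,y)\|$ on $Y$.

For example, (EB) holds when $f(x,\cdot)$ is a function with positive definite Hessian composed with a linear map of any rank.

**Theorem 1 (Hypergradient Convergence).** *Let Assumptions 1 and 2 hold. There are a number $\eta>0$ and a partition of $\mathcal X$ into finitely many analytic submanifolds, both depending only on $(F,f,\mathcal X)$, such that $\varphi$ is analytic on each piece and the following holds for every $y_0$ and all parameters as in Section 3.*

*The UL and LL objective convergence properties hold. Moreover, let $\mathcal M$ be a piece, let $Q\subset\mathcal M$ be compact, and set $e_k(x)=\|\nabla_{\mathcal M}\varphi_k(x)-\nabla_{\mathcal M}\varphi(x)\|$, where $\nabla_{\mathcal M}$ is the gradient along $\mathcal M$. Then:*

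1. *If $a\le1/2$, then $\sup_Qe_K=O(K^{-\eta a})$.*
2. *For every $a\in(0,1]$, $\ \sup_Q\frac1K\sum_{k=1}^Ke_k\to0$.*
3. *If (EB) holds, then $\sup_Qe_K\to0$ for every $a\in(0,1]$.*

Let $\mathcal X_{\rm reg}$ be the union of the $n$-dimensional pieces. It is open, and $\nabla_{\mathcal M}$ is the ordinary gradient there. The set $\mathcal X\setminus\mathcal X_{\rm reg}$ has dimension at most $n-1$.

### 4.2 Tools from Subanalytic Geometry

We say *definable* for globally subanalytic. Under Assumptions 1 and 2, the restrictions of $F$, $f$ and their derivatives to bounded boxes are definable. Hence so are $f^*$ and $\varphi$. We use four published facts.

**(T1) Basic properties** [20]. Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections. A definable set splits into finitely many analytic cells, on which finitely many given definable maps are analytic. A bounded $d$-dimensional cell is the image of a bounded open definable subset of $\mathbb R^d$ under a definable analytic diffeomorphism. A definable subset of $\mathbb R^d$ with empty interior has a closure of dimension less than $d$.

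**(T2) Uniform asymptotics** [20, Section 5]. Let $\rho:U\times(0,1)\to\mathbb R$ be definable. There is a finite set of rationals such that, for each $x$, either $\rho(x,t)=0$ for all small $t$, or $\rho(x,t)/t^r$ has a finite nonzero limit as $t\downarrow0$ for some $r$ in that set.

**(T3) Puiseux's theorem with parameters** [21]. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $g$ be bounded, analytic and definable on $\Omega\times(0,1)$. There is an integer $q\ge1$ such that $g(x,t^q)$ extends analytically across $(x_0,0)$ for all $x_0$ outside a nowhere dense set.

**(T4) Finiteness principle** [19, Theorem 1.2]. Assign a nonempty compact convex subset of $\mathbb R^l$ to each point of a pseudometric space. Suppose that every subset of at most $2^l$ points has a $C$-Lipschitz selection. Then the whole space has a $\gamma C$-Lipschitz selection, where $\gamma$ depends only on $l$.

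We use (T3) as follows. Take finitely many bounded definable maps on $\Omega\times(0,1)$. By (T1) they are analytic on a smaller product $\Omega'\times(0,t')$. Substitute $t^q$ for $t$ with a common $q$, factor out the lowest power of $t$, and shrink again. Each map $g$ is then identically zero or equals $t^r\tilde g$, where $r\ge0$ is an integer and $\tilde g$ is analytic and nowhere zero near a compact product $\overline{\Omega''}\times[0,t'']$. Therefore

$$
\|\partial_xg\|+\|t\,\partial_tg\|\le C_0\|g\|\quad\text{on }\Omega''\times(0,t'').\tag{7}
$$

If $g$ is positive and tends to $0$ with $t$, then $r\ge1$, so $t\partial_tg/g\ge1/2$ for small $t$.

### 4.3 Transport Fields

Parametrize a cell of $\mathcal X$ by an open definable set $U\subset\mathbb R^d$. Until the end of Section 5.3, derivatives in $x$ are taken in these coordinates. If $d=0$, then $U$ is a point and statements about $x$-derivatives are void. Fix a closed ball $\mathcal C$ containing all the sets $\hat{\mathcal S}(x)$.

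Where $\varphi$ is differentiable, define for $J\in\mathbb R^{m\times d}$

$$
\Lambda(y,J)=\nabla_xF(x,y)+J^\top\nabla_yF(x,y)-\nabla\varphi(x),
$$

so that $\nabla\varphi_k-\nabla\varphi=\Lambda(y_k,J_k)$. On pairs $z=(y,\lambda)$ we use the metric

$$
\varrho(z,z')=\|y-y'\|+\min\{1,|\log(\lambda/\lambda')|\}.
$$

It is definable, because it involves the logarithm only on $[1/e,e]$.

The fields $W$ and $\xi$ below say how to move $y$ when $x$ or $\log\lambda$ changes, so that the residual $G$ changes only in proportion to itself. Lipschitz vector fields adapted to a subanalytic set, and the practice of testing them along arcs, come from the Lipschitz stratifications of Mostowski [17] and Parusiński [18]. Here (T4) lets us impose the particular inequalities that BDA needs.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There are $\theta\in(0,1)$ and a dense open definable set $U_0\subset U$, on which $\varphi$ is analytic, with the following property. For each compact $Q\subset U_0$ there is $C\ge1$ such that, for every $x\in Q$, statements (a)–(d) hold on $Z=\mathcal C\times(0,1/C]$.*

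*(a) We have*
$$\operatorname{dist}(y,\mathcal S)\le C\|\nabla f(y)\|^\theta,\qquad \operatorname{dist}(y,\hat{\mathcal S})\le C\big(\|\nabla f(y)\|+(F(y)-\varphi)_+\big)^\theta.$$
*Under (EB), the first bound also holds with exponent $1$.*

*(b) For $y,y'\in\mathcal C$,*
$$\lambda|F(y)-F(y')|\le C\big(\|G(y,\lambda)\|+\|G(y',\lambda)\|\big).$$

*(c) There are maps $\xi:Z\to\mathbb R^m$ and $W:Z\to\mathbb R^{m\times d}$, bounded by $C$ and $C$-Lipschitz for $\varrho$, with*
$$
\begin{aligned}
\|\lambda\nabla F+H\xi\|&\le C\|G\|,&\qquad|\xi^\top\nabla f|&\le C(f-f^*),\\
\|B+HW\|&\le C\|G\|,&\|\Lambda(y,W)\|&\le C|F-\varphi|.
\end{aligned}
$$

*(d) There are maps $V:Z\to\mathbb R^{m\times d}$ and $\nu:Z\to\mathbb R^{1\times d}$, bounded by $C$, with $\|V(z)-V(z')\|\le C\|y-y'\|$ and*
$$
\|B+HV+\lambda\nabla F\,\nu\|\le C\|G\|,\qquad\|\Lambda(y,V)\|\le C|F-\varphi|.
$$

*Proof.* By (T1), a finite definable function of $x$ is analytic on a dense open definable set. We may therefore assume that $\varphi$ is analytic on $U$. For the same reason, a finite definable bound $C(x)$ becomes locally uniform after we remove a nowhere dense set.

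*Step 1: statement (a).* Put
$$\rho(x,t)=\sup\{\operatorname{dist}(y,\mathcal S(x)):y\in\mathcal C,\ \|\nabla f(y)\|\le t\}.$$
This function is bounded. It is definable because the relevant nearest points lie in a fixed ball. By compactness, $\rho(x,t)\to0$ as $t\downarrow0$. Hence (T2) gives one rational $\theta\in(0,1)$ with $\rho(x,t)\le C(x)t^\theta$ for all $x$ and all $t>0$. The least such $C(x)$ is definable.

The second bound is proved in the same way, since $\|\nabla f\|+(F-\varphi)_+$ vanishes exactly on $\hat{\mathcal S}$. Under (EB), the least constant for exponent $1$ is also finite and definable.

*Step 2: finite configurations.* Let $N=2^{m(d+1)}$. Call $C\ge1$ *admissible at $x$* if, for all $z_1,\dots,z_N\in\mathcal C\times(0,1/C]$, the following hold with constant $C$:

- inequality (b) holds for all triples $(y_i,y_j,\lambda_i)$;
- maps as in (c) and (d) exist on the finite set $\{z_1,\dots,z_N\}$.

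This is a first-order condition, and it persists when $C$ increases. We claim that the set of $x$ with no admissible constant has empty interior.

Suppose that it contains a ball $\Omega$. By (T1) there are definable maps $z_i(x,t)=(y_i,\lambda_i)$ on $\Omega\times(0,1)$, with $0<\lambda_i\le t$, witnessing that $1/t$ is not admissible at $x$. Let $\ell_{ij}$ be $\log(\lambda_i/\lambda_j)$ truncated to $[-1,1]$, and let $g_{ij}=\Phi_{\lambda_i}(y_i)-\Phi_{\lambda_i}(y_j)$. After substituting $t^q$ for $t$ and shrinking the domain, (7) holds for each of the bounded definable maps

$$
y_i,\quad y_i-y_j,\quad\lambda_i,\quad\ell_{ij},\quad g_{ij},\quad G(x,z_i),\quad F(x,y_i)-\varphi(x),\quad f(x,y_i)-f^*(x).
$$

In particular, we may assume $\kappa_i:=t\partial_t\lambda_i/\lambda_i\in[1/2,C_0]$. Define

$$
V_i=\partial_xy_i,\qquad\nu_i=\frac{\partial_x\lambda_i}{\lambda_i},\qquad\xi_i=\frac{t\partial_ty_i}{\kappa_i},\qquad W_i=V_i-\xi_i\nu_i.
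$$

These are bounded by (7). The chain rule gives, with all data evaluated at $(x,z_i)$,

$$
\begin{aligned}
\partial_x[G(x,z_i)]&=B+HV_i+\lambda_i\nabla F\,\nu_i,&\quad t\partial_t[G(x,z_i)]&=\kappa_i(H\xi_i+\lambda_i\nabla F),\\
\partial_x[F(x,y_i)-\varphi]&=\Lambda(y_i,V_i)^\top,& t\partial_t[F(x,y_i)-\varphi]&=\kappa_i\,\xi_i^\top\nabla F,\\
&& t\partial_t[f(x,y_i)-f^*]&=\kappa_i\,\xi_i^\top\nabla f.
\end{aligned}
$$

Together with (7), these identities yield all the pointwise inequalities for $V_i,\nu_i,\xi_i$. Those for $W_i$ follow from

$$
\begin{aligned}
B+HW_i&=(B+HV_i+\lambda_i\nabla F\,\nu_i)-(H\xi_i+\lambda_i\nabla F)\nu_i,\\
\Lambda(y_i,W_i)&=\Lambda(y_i,V_i)-\nu_i^\top\xi_i^\top\nabla F.
\end{aligned}
$$

Next we check the Lipschitz conditions. Eq. (7) for $y_i-y_j$ gives
$$\|V_i-V_j\|+\|t\partial_t(y_i-y_j)\|\le C_0\|y_i-y_j\|.$$
We also have
$$\|\nu_i-\nu_j\|+|\kappa_i-\kappa_j|\le2C_0|\ell_{ij}|.$$
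Where $|\ell_{ij}|<1$ this is (7) for $\ell_{ij}$, and elsewhere it follows from (7) for $\lambda_i$ and $\lambda_j$. Since all factors are bounded and $\kappa_i\ge1/2$, both $\xi_i-\xi_j$ and $W_i-W_j$ are $O(\varrho(z_i,z_j))$.

Finally, convexity gives $|g_{ij}|\le\operatorname{diam}(\mathcal C)\,(\|G(y_i,\lambda_i)\|+\|G(y_j,\lambda_i)\|)$. Also

$$
t\partial_tg_{ij}=G(y_i,\lambda_i)^\top t\partial_ty_i-G(y_j,\lambda_i)^\top t\partial_ty_j+\kappa_i\lambda_i\big(F(y_i)-F(y_j)\big).
$$

So (7) for $g_{ij}$ yields (b).

All these constants are independent of $t$. For small $t$ they are below $t^{-q}$, which contradicts the choice of the $z_i$ and proves the claim. The infimum of the admissible constants is definable. Hence there is a dense open definable $U_0$ such that one constant is admissible at all points of any given compact $Q\subset U_0$.

*Step 3: global fields.* Fix $x\in Q$ and this constant. Statement (b) is immediate. At each $z\in Z$, the norm bounds and the four inequalities in (c) define a nonempty compact convex set of pairs $(\xi,W)$. By Step 2 and (T4), these sets have a Lipschitz selection for $\varrho$.

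For (d), project the compact convex set of allowed pairs $(V,\nu)$ onto its $V$-component. Apply (T4) with the pseudometric $\|y-y'\|$, and then choose $\nu(z)$ pointwise. Enlarging $C$ by a factor depending only on $m$ and $d$ completes the proof. ∎

The fields need not be definable or continuous in $x$. We never differentiate them.

## 5 Convergence Properties of BDA

### 5.1 LL Convergence Properties

We first confine the iterates to a ball that does not depend on the run. Results of this kind are standard for iterative regularization [23], [24]. We include a proof because we need uniformity in $x$.

**Lemma 1.** *Let Assumption 1 hold. There is a closed ball $\mathcal C$, depending only on $(F,f,\mathcal X)$, that contains $\hat{\mathcal S}(x)$ and a minimizer of $\Phi_\lambda(x,\cdot)$ for all $x\in\mathcal X$ and $\lambda\in(0,1]$. There is $k_0$ such that $y_k(x)\in\mathcal C$ for all $k\ge k_0$ and $x\in\mathcal X$. Moreover,*
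$$\sup_{x\in\mathcal X}\{f(x,y_k(x))-f^*(x)\}=O(k^{-a}).$$

*Proof.* For every $b$, the set
$$\mathcal L_b=\{y:\ f(x,y)\le b\text{ and }F(x,y)\le b\text{ for some }x\in\mathcal X\}$$
is bounded. Otherwise there are $x^j\to\bar x$ and $\|y^j\|\to\infty$ satisfying both inequalities. Take $\hat y\in\hat{\mathcal S}(\bar x)$ and a limit point $w$ of $(y^j-\hat y)/\|y^j-\hat y\|$. Convexity on the segments $[\hat y,y^j]$ and continuity give $f(\bar x,\hat y+rw)\le f(\bar x,\hat y)$ for all $r>0$, and likewise for $F$. Then $\hat{\mathcal S}(\bar x)$ contains a ray, a contradiction.

The functions $\varphi$ and $f^*$ are bounded. Take $b=1+\max\{\sup\varphi,\ \sup(f^*+\varphi)-M_0\}$ and $\hat y\in\hat{\mathcal S}(x)\subset\mathcal L_b$. Considering the cases $F(y)>b$ and $f(y)>b$ separately, we get

$$
\Phi_\lambda(y)\ge\Phi_\lambda(\hat y)+\lambda\qquad(y\notin\mathcal L_b,\ 0<\lambda\le1).
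$$

Let $\mathcal L_b$ lie in the closed ball of radius $R$ about $0$. Then $\Phi_\lambda$ has a minimizer in that ball. With $r_k=\|y_k-\hat y\|$, Eq. (6) gives
$$r_{k+1}^2\le\max\{4R^2,\ r_k^2-2h_k\lambda_k\}$$
once $\lambda_k\le1$. Each $r_k$ is bounded on $\mathcal X$, and $\sum h_k\lambda_k=\infty$. Hence $r_k\le2R$ from some index on, uniformly in $x$. We take for $\mathcal C$ the ball of radius $3R$.

Put $D_k=f(y_k)-f^*+\lambda_k(F(y_k)-M_0)\ge0$. For large $k$, Eqs. (5) and (6) give $D_{k+1}\le D_k$ and $2h_kD_{k+1}\le r_k^2-r_{k+1}^2+O(\lambda_k)$. Summing over $K/2\le k<K$ yields $D_K=O(K^{-1}+\lambda_K)$. ∎

For the rest of this section, Assumptions 1 and 2 hold. We apply Proposition 1 with this ball and fix a compact $Q\subset U_0$. We enlarge $k_0\ge3$ so that $z_k\in Z$ for $k\ge k_0$, and consider only such indices. **All constants $c,C>0$, all $O(\cdot)$ terms and all limits are uniform in $x\in Q$.** By (4) and (5),

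$$
\varrho(z_k,z_{k+1})\le C(\|G_k\|+k^{-1}).\tag{8}
$$

**Lemma 2.** *For every $a\in(0,1]$, we have $\|G_k\|\le C/k$.*

*Proof.* Let $\Delta_k=\Phi_{\lambda_k}(y_k)-\min\Phi_{\lambda_k}$. Convexity and Lemma 1 give $0\le\Delta_k\le C\|G_k\|$. Let $p\in\mathcal C$ minimize $\Phi_{\lambda_{k+1}}$. By (6) and Proposition 1(b),

$$
\begin{aligned}
\Delta_{k+1}&=\Phi_{\lambda_k}(y_{k+1})-\Phi_{\lambda_k}(p)-\delta_k\lambda_k\big(F(y_{k+1})-F(p)\big)\\
&\le\Delta_k-\tfrac{h_k}2\|G_k\|^2+\tfrac Ck\|G_{k+1}\|.
\end{aligned}
$$

Eq. (6) also gives

$$
\|G_{k+1}\|\le\|G_k\|+C\lambda_k/k.\tag{9}
$$

By Young's inequality, it follows that

$$
\Delta_{k+1}\le\Delta_k-c\|G_k\|^2+Ck^{-2}\le\Delta_k-c'\Delta_k^2+Ck^{-2}.\tag{10}
$$

For $M$ large, induction now gives $\Delta_k\le M/k$. If $\Delta_k\le M/(2k)$, drop the negative term in (10). If $M/(2k)<\Delta_k\le M/k$, then $\Delta_{k+1}\le M/k-(c'M^2/4-C)k^{-2}$. In both cases $\Delta_{k+1}\le M/(k+1)$. Summing (10), we obtain

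$$
\sum_{K/2\le k\le K}\|G_k\|^2\le C/K.\tag{11}
$$

So some $j\in[K/2,K]$ has $\|G_j\|\le C/K$. We use $\xi$ to carry this bound from $j$ to $K$.

Put $\epsilon_k=\delta_k/h_k$. By (5), $\epsilon_k=O(k^{-1})$ and $\epsilon_{k+1}-\epsilon_k=O(k^{-2})$. Taylor's formula and Proposition 1(c) give

$$
\begin{aligned}
G_{k+1}&=G(y_{k+1},\lambda_k)-\delta_k\lambda_k\nabla F(y_{k+1})\\
&=(I-A_k)G_k+\epsilon_kA_k\xi_k+O(\|G_k\|^2+k^{-2}).
\end{aligned}
$$

Hence $\tilde G_k=G_k-\epsilon_k\xi_k$ satisfies

$$
\tilde G_{k+1}=(I-A_k)\tilde G_k+(\epsilon_k\xi_k-\epsilon_{k+1}\xi_{k+1})+O(\|G_k\|^2+k^{-2}).
$$

By (8), the middle term is also $O(\|G_k\|^2+k^{-2})$. The matrix $I-A_k$ is nonexpansive, so (11) gives $\|\tilde G_K\|\le\|\tilde G_j\|+C/K$. The claim follows. ∎

### 5.2 UL Convergence Properties

Define
$$u_k=\|G_k\|/\lambda_k,\qquad\omega_k=\|G_k\|+f(y_k)-f^*.$$
Lemma 2 gives $\|\nabla f(y_k)\|\le C\lambda_k$, so $\operatorname{dist}(y_k,\mathcal S)\le C\lambda_k^\theta$. By convexity,

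$$
\Psi_k:=\frac{f(y_k)-f^*}{\lambda_k}+F(y_k)-\varphi\le u_k\operatorname{dist}(y_k,\hat{\mathcal S}).\tag{12}
$$

Comparing $y_k$ with its nearest point in $\mathcal S$, and using (12) for the last bound, we obtain

$$
u_k\le Ck^{a-1},\qquad f(y_k)-f^*\le C\lambda_k^{1+\theta},\qquad-C\lambda_k^\theta\le F(y_k)-\varphi\le Cu_k.\tag{13}
$$

For $a<1$ this proves $\varphi_k\to\varphi$ uniformly on $Q$. For $a=1$ we need the next lemma, which adapts Łojasiewicz's length argument; compare [25].

**Lemma 3.** *If $a=1$, then $\sum_{k\ge k_0}\omega_k\le C$, $\ \sum_{k\ge K}\omega_k\to0$, and $u_K\to0$.*

*Proof.* We have $1/\lambda_{k+1}-1/\lambda_k=O(1)$. So (6) and (13) give
$$\Psi_{k+1}\le\Psi_k-cu_k^2/k+Ck^{-1-\theta}.$$
By (12), (13) and Proposition 1(a),
$$-Ck^{-\theta}\le\Psi_k\le Cu_k(u_k+k^{-1})^\theta.$$
Let $v_k=u_k+k^{-\theta/2}$, which is bounded. Let $P_k=\Psi_k+C_1k^{-\theta}$ with $C_1$ large. Then

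$$
0<P_k\le Cv_k^{1+\theta},\qquad P_k-P_{k+1}\ge cv_k^2/k.
$$

In particular $P_k\le Cv_k$. Hence $1/P_{k+1}-1/P_k\ge c/k$, and so $P_K\le C/\log K$. With $\zeta=\theta/(1+\theta)$, concavity gives

$$
P_k^\zeta-P_{k+1}^\zeta\ge\zeta P_k^{-1/(1+\theta)}(P_k-P_{k+1})\ge cv_k/k\ge c'\|G_k\|.
$$

Thus $\sum_{k\ge K}\|G_k\|\le C(\log K)^{-\zeta}$. Together with (13), this proves both claims about $\omega_k$.

Fix $\varepsilon\in(0,1/4)$. Apply (9) from each of the $\lceil\varepsilon K\rceil$ indices preceding $K$ and average. This gives
$$u_K\le C\varepsilon^{-1}\sum_{k\ge K/2}\|G_k\|+C\varepsilon$$
for large $K$. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

### 5.3 Jacobian Estimates

Set $E_k=J_k-W_k$ if $a<1$, and $E_k=J_k-V_k$ if $a=1$. This difference need not tend to zero. We show that it is small in the directions where $\Phi_{\lambda_k}$ has curvature.

**Lemma 4.** *For every $a\in(0,1]$ and all large $K$,*

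$$
\|E_K\|\le C\log K,\qquad\sum_{K/2\le k\le K}\|H_k^{1/2}E_k\|^2\le C\log^2K,\qquad\|H_KE_K\|\le\frac{C\log K}{\sqrt K}.
$$

*If $a=1$, then also $\|E_K\|\le C$ and $\sum_{k\ge k_0}\|H_k^{1/2}E_k\|^2\le C$.*

*Proof.* For $0\preceq A\preceq I$, convexity of the square in an eigenbasis of $A$ gives

$$
\|(I-A)E+AY\|^2\le\|E\|^2-\|A^{1/2}E\|^2+\|A^{1/2}Y\|^2.\tag{14}
$$

For $a<1$, Eq. (4) reads

$$
E_{k+1}=(I-A_k)E_k+R_k,\qquad R_k=-h_k(B_k+H_kW_k)+W_k-W_{k+1}.\tag{15}
$$

Proposition 1(c), Lemma 2 and (8) give $\|R_k\|\le C/k$. For $a=1$ the same holds with $V$ in place of $W$, by Proposition 1(d) and $\lambda_k=O(1/k)$.

Since $J_{k_0}$ is continuous in $x$, $E_{k_0}$ is bounded on $Q$. The first estimate follows from (15). Then (14) with $Y=0$ gives
$$\|E_{k+1}\|^2\le\|E_k\|^2-h_k\|H_k^{1/2}E_k\|^2+C(\log k)/k,$$
and summation proves the second.

For the third, we freeze the Hessian over the last $T=\lfloor\sqrt K\rfloor$ steps. Put $A=A_K$. For $K-T\le k<K$, Lemma 2, Eq. (5) and the Lipschitz Hessians give $\|A_k-A\|\le C(K-k)/K$. Thus
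$$E_{k+1}=(I-A)E_k+R_k',\qquad\|R_k'\|\le C(K-k)(\log K)/K.$$
The operator norm of $A(I-A)^j$ is at most $1/(j+1)$. Unrolling the recursion, we get

$$
\|AE_K\|\le\frac{\|E_{K-T}\|}{T+1}+\sum_{k=K-T}^{K-1}\frac{\|R_k'\|}{K-k}\le C\log K\Big(\frac1T+\frac TK\Big),
$$

which is the third estimate.

Proposition 1(c) and the identity $\lambda\nabla F=G-\nabla f$ give, for every $a$,

$$
\xi_k^\top H_k\xi_k=\xi_k^\top\big(H_k\xi_k+\lambda_k\nabla F(y_k)\big)-\xi_k^\top G_k+\xi_k^\top\nabla f(y_k)\le C\omega_k.\tag{16}
$$

Now let $a=1$. Parts (c) and (d) of Proposition 1 give $B_k+H_kV_k=H_k\xi_k\nu_k+O(\|G_k\|)$ and $V_{k+1}-V_k=O(\|G_k\|)$. So $R_k=-A_k\xi_k\nu_k+O(\|G_k\|)$. Applying (14) with $Y=-\xi_k\nu_k$, and then (16), we obtain

$$
\|E_{k+1}\|^2\le\|E_k\|^2-h_k\|H_k^{1/2}E_k\|^2+C\omega_k(1+\|E_k\|^2).
$$

By Lemma 3, $\prod_k(1+C\omega_k)$ is bounded, and hence so is $\|E_k\|$. Summing the inequality gives the last claim. ∎

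### 5.4 Approximation Quality of the Hypergradients

*Proof of Theorem 1.* Split $\mathcal X$ into analytic cells and apply Proposition 1 to each, with the ball of Lemma 1. Keep the image of $U_0$ as a piece. The rest of the cell is definable and has smaller dimension, so we repeat the construction on it. After finitely many rounds we have a partition that depends only on $(F,f,\mathcal X)$. Let $\theta$ be the smallest of the exponents obtained.

Lemma 1 gives the LL objective convergence property. Eq. (13) and Lemma 3 give $\varphi_K\to\varphi$ locally uniformly on every piece, and hence the UL property.

On compact sets, the norms of $\nabla_{\mathcal M}$ and of the coordinate gradient are comparable, so we work in coordinates. Proposition 1(c) and (d) give

$$
e_k\le C|F(y_k)-\varphi|+C\|E_k^\top\nabla F(y_k)\|.\tag{17}
$$

Substitute $\lambda_k\nabla F(y_k)=-H_k\xi_k+O(\|G_k\|)$ and use (16). This gives

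$$
e_k\le C\Big(|F(y_k)-\varphi|+u_k\|E_k\|+\frac{\sqrt{\omega_k}}{\lambda_k}\|H_k^{1/2}E_k\|\Big).\tag{18}
$$

The first two terms tend to zero for every $a$. For $a<1$ they are $O(k^{-a\theta}+k^{a-1}\log k)$. For $a=1$ we use (13) with Lemmas 3 and 4.

*Part 1.* Let $a\le1/2$. Then $a(1+\theta)\le1$, so $\omega_K\le CK^{-a(1+\theta)}$. By Lemma 4,
$$\|H_K^{1/2}E_K\|\le\big(\|E_K\|\,\|H_KE_K\|\big)^{1/2}\le CK^{-1/4}\log K.$$
The last term of (18) is therefore at most $CK^{a/2-1/4-a\theta/2}\log K$. It follows that $e_K\le CK^{-a\theta/2}\log K$, and we take $\eta=\theta/3$.

*Part 2.* By the Cauchy–Schwarz inequality, the average of the last term of (18) over $K/2\le k\le K$ is at most

$$
\frac C{K\lambda_K}\Big(\sum_{K/2\le k\le K}\omega_k\Big)^{1/2}\Big(\sum_{K/2\le k\le K}\|H_k^{1/2}E_k\|^2\Big)^{1/2}.
$$

For $a<1$ we have $\omega_k\le C\lambda_k$, so this is $O(K^{-(1-a)/2}\log K)$. For $a=1$ it tends to zero by Lemmas 3 and 4. Thus the averages of $e_k$ over dyadic blocks tend to zero uniformly on $Q$. Each $e_k$ is bounded on $Q$, so the full averages tend to zero as well.

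*Part 3.* Let $\pi_k$ be the point of $\mathcal S$ nearest to $y_k$. Under (EB), $\|y_k-\pi_k\|\le C\lambda_k$. Taylor's formula then gives $\nabla f(y_k)=H_k(y_k-\pi_k)+O(\lambda_k^2)$. Since $\lambda_k\nabla F(y_k)=G_k-\nabla f(y_k)$,

$$
\|E_k^\top\nabla F(y_k)\|\le C\big(\|H_kE_k\|+(u_k+\lambda_k)\|E_k\|\big)\to0.
$$

Eq. (17) finishes the proof. ∎

## 6 Stationarity Analysis of BDA

**Theorem 2 (Convergence towards Stationary Points).** *Let Assumptions 1 and 2 hold, and suppose that $a\le1/2$ or that (EB) holds. If $x_K\in\mathcal X$ and $\nabla\varphi_K(x_K)\to0$, then every limit point $\bar x\in\mathcal X_{\rm reg}$ of $\{x_K\}$ satisfies $\nabla\varphi(\bar x)=0$.*

*For every $a\in(0,1]$, and without (EB), the same holds with $\varphi_K$ replaced by $\bar\varphi_K=\frac1K\sum_{k=1}^K\varphi_k$.*

*Proof.* Take a closed ball $Q$ centered at $\bar x$ inside its piece. Along a subsequence converging to $\bar x$, we eventually have
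$$\|\nabla\varphi(x_K)\|\le\|\nabla\varphi_K(x_K)\|+\sup_Qe_K.$$
The right side tends to zero by Theorem 1, and $\nabla\varphi$ is continuous on $Q$. For $\bar\varphi_K$, use Part 2 of Theorem 1. ∎

The exceptional set disappears when the flat directions of $f$ are fixed and the optimistic solution is unique. The first condition holds, for example, in least-squares or logistic regression with positive sample weights depending on $x$ and a fixed design matrix of any rank. The optimistic solution may be degenerate.

**Theorem 3.** *Let Assumption 1 hold and let $a=1$. Suppose that $\ker\nabla_{yy}f(x,y)$ is the same subspace $\mathcal N$ for all $(x,y)\in\mathcal X\times\mathbb R^m$, and that each $\hat{\mathcal S}(x)$ is one point. Then $\varphi$ is $C^1$ on $\operatorname{int}\mathcal X$, and*
$$\sup_{x\in\operatorname{int}\mathcal X}\|\nabla\varphi_K(x)-\nabla\varphi(x)\|\to0.$$
*Consequently, if $\nabla\varphi_K(x_K)\to0$, every interior limit point of $\{x_K\}$ is stationary for $\varphi$.*

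*Proof.* All estimates are uniform in $x$. Use orthogonal coordinates $y=(p,q)\in\mathcal N^\perp\times\mathcal N$, and write $\hat{\mathcal S}(x)=\{(p^*,q^*)\}$. The gradient $\nabla_qf$ is constant in $y$ and vanishes at a minimizer, so $f$ does not depend on $q$.

By Lemma 1, the iterates and the sets $\hat{\mathcal S}(x)$ lie in a fixed ball. On this ball $\nabla_{pp}f\succeq\sigma I$ for some $\sigma>0$. Put $\gamma_k=\mu s_u/(k+1)$.

*Iterates.* For some $\rho<1$ we have $\|p_{k+1}-p^*\|\le\rho\|p_k-p^*\|+C\gamma_k$. Hence $\|p_k-p^*\|\le C/k$. With $\bar F(q)=F(x,p^*,q)$, this gives
$$q_{k+1}=q_k-\gamma_k\nabla\bar F(q_k)+O(k^{-2}).$$
Let $j=\lceil\sqrt K\rceil$. Let $\tilde q_k$ be exact gradient descent on $\bar F$ with steps $\gamma_k$, started at $\tilde q_j=q_j$. Gradient steps are nonexpansive, so $\|q_K-\tilde q_K\|\le C/j$. The inequalities (6), applied to $\bar F$, give

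$$
\|q_j-q^*\|^2\ge\sum_{k=j}^{K-1}2\gamma_k\big(\bar F(\tilde q_{k+1})-\min\bar F\big)\ge\|\nabla\bar F(\tilde q_K)\|^2\sum_{j\le k<i\le K}\gamma_k\gamma_i.
$$

The double sum is at least $c\log^2K$ for large $K$. Therefore

$$
\|\nabla_qF(x,y_K)\|\le C\|q_j-q^*\|/\log K+CK^{-1/2}.\tag{19}
$$

In particular, $\nabla_qF(x,y_K)$ and $\nabla_pf(x,y_K)$ tend to zero uniformly. For each $x$, these two continuous maps vanish together only at $(p^*,q^*)$. By compactness, $y_K\to(p^*,q^*)$ uniformly. Inserting this in (19) gives $\nabla_qF(x,y_K)=o(1/\log K)$.

*Jacobians.* Eq. (4) gives $\|J_k\|\le Ck$. On $\operatorname{int}\mathcal X$, the two blocks of $J_k$ satisfy

$$
\begin{aligned}
J^p_{k+1}&=(I-h_k\nabla_{pp}f)J_k^p-h_k\nabla_{px}f+O\big((1+\|J_k\|)/k\big),\\
J^q_{k+1}&=(I-\gamma_k\nabla_{qq}F)J_k^q+O\big((1+\|J_k^p\|)/k\big).
\end{aligned}
$$

The first recursion is a contraction with bounded forcing, so $J_k^p$ is bounded. The second then gives $J_k^q=O(\log k)$, so the error term in the first tends to zero. By uniform continuity of the Hessians, $J_k^p$ converges to $J^*=-(\nabla_{pp}f)^{-1}\nabla_{px}f$, evaluated at $(x,p^*)$.

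Finally,
$$\nabla\varphi_K=\nabla_xF+(J_K^p)^\top\nabla_pF+(J_K^q)^\top\nabla_qF,$$
and the last term is $O(\log K)\cdot o(1/\log K)$. So $\nabla\varphi_K$ converges uniformly. Since also $\varphi_K\to\varphi$, the function $\varphi$ is $C^1$ and the limit is $\nabla\varphi$. The last claim follows as in Theorem 2. ∎

The case $\mathcal N=\{0\}$ recovers [1, Proposition 1 and Theorem 7] on $\operatorname{int}\mathcal X$ for $\alpha_k=1/(k+1)$.

## 7 Discussions

### 7.1 Two Counter-Examples

**Example 1 (The exceptional set is necessary).** Let $\mathcal X=[-1,1]$, $y=(p,q)\in\mathbb R^2$ and $y_0=0$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(q)=\min\{1,(|q|-1)_+\}$. Set

$$
f=\tfrac12p^2,\qquad F=\tfrac32x+xq+\psi(q).
$$

Assumptions 1 and 2 and (EB) hold. Let $\tau_K=\sum_{k<K}\mu s_u\alpha_k$, which tends to infinity.

For $|x|\le1/\tau_K$ and $k\le K$, we have $q_k=-\tau_kx\in[-1,1]$. Thus $\varphi_K(x)=\frac32x-\tau_Kx^2$ on that interval. The points $x_K=3/(4\tau_K)$ are stationary for $\varphi_K$ and tend to $0$.

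On the other hand, $\varphi(x)=\frac32x+\min_q\{xq+\psi(q)\}$ is concave. Its one-sided derivatives at $0$ are $5/2$ and $1/2$, because $\arg\min\psi=[-1,1]$. Its Clarke subdifferential at $0$ is therefore $[1/2,5/2]$, which excludes zero.

So, for every $a$, Theorem 2 cannot be extended to all limit points, even in Clarke's sense. The example also shows that uniqueness is needed in Theorem 3.

**Example 2 (Smoothness cannot replace subanalyticity).** Let $w:\mathbb R\to[0,1]$ be continuous and nowhere differentiable. Every closed set is the zero set of a smooth function, so we can choose $\chi\in C^\infty(\mathbb R^2;[0,1])$ vanishing exactly on $\{(x,t):t\ge w(x)\}$. On $\mathcal X=[0,1]$ set

$$
f(x,y)=\int_y^1(t-y)\chi(x,t)\,dt,\qquad F(x,y)=\tfrac12(y+1)^2.
$$

Then $\nabla_{yy}f=\chi$ and $\mathcal S(x)=[w(x),\infty)$. Assumption 1 holds and both objectives are $C^\infty$. Yet $\varphi=\frac12(w+1)^2$ is nowhere differentiable.

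### 7.2 Comparison with Existing Theories

Theorem 1 keeps the algorithm of [1] and its global and local conclusions. It extends the hypergradient and stationarity conclusions to the merely convex setting. Both $\mathcal S(x)$ and $\hat{\mathcal S}(x)$ may have positive dimension and a boundary, the Hessians may change rank, and $\varphi$ may be discontinuous. The price is Assumption 2 and the exceptional set.

The results in [9]–[11] allow nonconvex objectives and give explicit complexity bounds, so they are not special cases of ours. In the convex subanalytic setting, however, Part 1 of Theorem 1 needs none of their PL or non-degeneracy conditions. Its exponent $\eta$ depends on the problem and is not explicit, and its constants may blow up near the exceptional set.

One case remains unresolved. For $1/2<a\le1$ without (EB), we prove convergence of the hypergradients only in mean. We do not know whether the last iterate always converges in that range.

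## 8 Conclusions

For convex subanalytic bi-level problems with locally Lipschitz Hessians, unrolling BDA with weights $(k+1)^{-a}$, $a\le1/2$, recovers the gradient of the optimistic value function outside a fixed lower-dimensional set. Faster-decaying weights give the same result in mean, and for the last iterate under an error bound. The stationarity theory of BDA therefore needs neither LLS nor strong convexity at either level.

## References

[1] R. Liu, P. Mu, X. Yuan, S. Zeng, and J. Zhang, "A general descent aggregation framework for gradient-based bi-level optimization," arXiv:2102.07976, 2021.

[2] R. Liu, P. Mu, X. Yuan, S. Zeng, and J. Zhang, "A generic first-order algorithmic framework for bi-level programming beyond lower-level singleton," in *ICML*, 2020.

[3] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, and M. Pontil, "Bilevel programming for hyperparameter optimization and meta-learning," in *ICML*, 2018.

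[4] R. Grazzi, L. Franceschi, M. Pontil, and S. Salzo, "On the iteration complexity of hypergradient computation," in *ICML*, 2020.

[5] J. Bolte, E. Pauwels, and S. Vaiter, "Automatic differentiation of nonsmooth iterative algorithms," arXiv:2206.00457, 2022.

[6] S. Mehmood and P. Ochs, "Automatic differentiation of optimization algorithms with time-varying updates," arXiv:2410.15923, 2024.

[7] M. Arbel and J. Mairal, "Non-convex bilevel games with critical point selection maps," in *NeurIPS*, 2022.

[8] R. Liu, Y. Liu, W. Yao, S. Zeng, and J. Zhang, "Averaged method of multipliers for bi-level optimization without lower-level strong convexity," in *ICML*, 2023.

[9] J. Kwon, D. Kwon, S. Wright, and R. Nowak, "On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation," arXiv:2309.01753, 2023.

[10] L. Chen, J. Xu, and J. Zhang, "On finding small hyper-gradients in bilevel optimization: Hardness results and improved analysis," in *COLT*, 2024.

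[11] S. Masiha, Z. Shen, N. Kiyavash, and N. He, "Select-then-differentiate: Solving bilevel optimization with manifold lower-level solution sets," arXiv:2605.09209, 2026.

[12] H. Chen, J. Li, and A. M.-C. So, "Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization," in *NeurIPS*, 2025.

[13] "Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions," arXiv:2612.13051, 2026.

[14] Y. Wu, X. Gong, J. Hao, and M. Liu, "Bilevel optimization with lower-level uniform convexity: Theory and algorithm," arXiv:2603.00027, 2026.

[15] M. Solla and J. O. Royset, "Optimistic bilevel optimization with composite lower-level problem," arXiv:2602.05417, 2026.

[16] S. Schechtman, "The gradient's limit of a definable family of functions admits a variational stratification," arXiv:2402.08272.

[17] T. Mostowski, "Lipschitz equisingularity," *Dissertationes Math.*, vol. 243, 1985.

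[18] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol. 27, 1994.

[19] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018; arXiv:1801.00325.

[20] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[21] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, vol. 32, 1984.

[22] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[23] M. Solodov, "An explicit descent method for bilevel convex optimization," *J. Convex Anal.*, vol. 14, 2007.

[24] R. Merchav and S. Sabach, "Convex bi-level optimization problems with nonsmooth outer objective function," *SIAM J. Optim.*, vol. 33, 2023.

[25] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.
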